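# The Parameter Cost of Outlier Resilience in Distributionally Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning relies on objectives that average a loss over samples, because such objectives split across clients. Outliers are often handled inside this average, through a robust loss, a distributionally robust dual, or an outlier scoring function. We determine how much resilience this design can provide. Consider linear classification with $d$-dimensional Gaussian features and an $\varepsilon$ fraction of adversarial samples. We prove that the smallest excess risk attainable by a convex objective with $k$ trainable parameters, $d\le k\le d^2$, is
$$\min\{1,\ \varepsilon d/\sqrt k\}$$
up to logarithmic factors. The lower bound holds for every training loss and every scoring function, with unlimited data and computation. Hence a fixed score cannot tolerate much more than a $d^{-1/2}$ fraction of outliers, and a dimension-free guarantee requires nearly $d^2$ parameters. We attain the bound by training a quadratic score jointly with the model in a single convex–concave problem, and we give a federated algorithm for this problem.

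## 1 Introduction

In federated learning (FL), a server trains a model from quantities that clients average over their own data. The natural training objectives are therefore expectations of a per-sample loss. If that loss is convex, local gradients suffice to reach a global solution.

Distributionally robust optimization (DRO) fits this framework well. Agnostic FL handles heterogeneous clients by maximizing over their mixture weights [2]. A Wasserstein penalty handles feature shifts by replacing the loss with a pointwise envelope [3]. Both operations preserve convexity and the sum over samples.

Outliers are harder to accommodate. Building on [4], Wang, Yi, Konti, Zavlanos and Johansson [1] combine an unbalanced Wasserstein penalty with an outlier scoring function $h$, which is fixed before training. Their method, DOR-FL, again minimizes a convex sum of client terms. They prove convergence for this objective, but do not bound the risk of its solution on clean data. Spectral outlier removal, by contrast, has clean-data guarantees that do not depend on the dimension [6, 7, 8]. This raises the question of whether a good score, or any other per-sample objective, can do as well.

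In this paper, we answer the question for all such objectives at once. The answer is governed by the number $k$ of trainable parameters, including auxiliary and dual variables: the effect of the outliers is multiplied by $d/\sqrt k$. For DOR-FL we have $k=d$. Whatever its score and transport cost, a fraction of outliers of order $d^{-1/2}\ln^{3/2}d$ can make a coin-flip classifier optimal for its objective, although the clean labels have constant correlation with a linear feature. Conversely, a trained block-diagonal quadratic score attains the trade-off for every $k$.

The closest negative results concern particular families. They cover convex functions of the margin [9], the geometric median [10], and convex radial M-estimators [11]. Influence-function theory gives a sensitivity of order $\sqrt d$ for smooth location estimators [12], but only in the limit $\varepsilon\to0$. To our knowledge, no earlier bound covers arbitrary losses with auxiliary variables at a given contamination level. Statistical query bounds [18] use moment matching to obtain hardness from inexact queries, whereas our averages are exact.

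Our proofs use three earlier ideas. A minimizer of a convex loss remains optimal on an affine set of distributions of codimension at most $k$; this observation underlies lower bounds on the dimension of convex surrogates [13, 14]. Our analytic estimate adapts Pisier's K-convexity argument [15] to nonnegative functions. Our upper bound is a form of second-moment reweighting [16, 17], and matrix multipliers for covariance constraints already appear in outlier-robust Wasserstein DRO [5]. The lower bound shows that nearly that many variables are unavoidable. Other recent approaches to contaminated optimization use robust gradient estimates [20, 21] or kernel ambiguity sets [22].

Section 2 defines the model and the class of training rules. Section 3 states the lower bounds, and Section 4 gives the matching convex formulation. Section 5 presents the federated algorithm, and Section 6 concludes. Proofs are in the Appendix.

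## 2 Problem Statement

### 2.1 Outlier-Robust Federated Learning

A sample is $\xi=(x,y)\in\Xi=\mathbb R^d\times\{-1,1\}$, where $d\ge2$. Models lie in the unit ball $\Theta\subset\mathbb R^d$. A distribution is *clean* if $x\sim\mathcal N(0,I)$; the law of $y$ given $x$ is arbitrary. Client $i\in\{1,\dots,N\}$ has a clean distribution $\mathbb P_i$ but observes $\hat{\mathbb P}_i$, where
$$\mathrm{TV}(\hat{\mathbb P}_i,\mathbb P_i)\le\varepsilon,\qquad 0<\varepsilon\le\tfrac12 .$$
Let $\Lambda$ be the probability simplex in $\mathbb R^N$. The goal is to minimize the clean worst-client risk
$$R(\theta)=\max_{\lambda\in\Lambda}\sum_i\lambda_i\,\mathbb E_{\mathbb P_i}[f(\theta,\xi)] .$$
The *excess risk* of $\theta$ is $R(\theta)-\min_\Theta R$.

**Assumption 1.** The loss $f(\theta,\xi)$ is convex in $\theta\in\mathbb R^d$ and integrable under clean distributions. For $\theta\in\Theta$, it satisfies $|f(\theta,\xi)|\le1+|\langle\theta,x\rangle|$.

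This covers the linear loss $-y\langle\theta,x\rangle$, the hinge loss and the logistic loss. After subtracting a constant, it also covers their Wasserstein envelopes
$$\sup_{x'}\big\{l(\theta,(x',y))-\tfrac\rho2\|x'-x\|^2\big\},\qquad \rho\ge\tfrac12 .$$

For a loss $l$, a score $h$, a transport cost $c$ and penalties $\rho,\beta>0$, DOR-FL solves [1, Proposition 1]
$$\min_{\theta\in\Theta}\max_{\lambda\in\Lambda}\sum_i\lambda_i\,\mathbb E_{\zeta\sim\hat{\mathbb P}_i}\Big[e^{\sup_\xi\{l(\theta,\xi)-h(\xi)-\rho c(\zeta,\xi)\}/(\rho\beta)}\Big]. \tag{1}$$

### 2.2 Decomposable Training Rules

A *training rule* maps the observed distributions to a nonempty set of solutions in $\Theta$. We write $\mathrm{Sol}(\mathbb P)$ for this set when every client observes $\mathbb P$.

**Definition 1.** A rule is *$k$-decomposable* if, for every clean $\mathbb P$ and every $\theta\in\mathrm{Sol}(\mathbb P)$, there is a $\mathbb P$-integrable map $\psi:\Xi\to\mathbb R^k$ such that
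$$\mathbb E_{\mathbb P'}\psi=\mathbb E_{\mathbb P}\psi\quad\Longrightarrow\quad\theta\in\mathrm{Sol}(\mathbb P').$$

The main example is a convex objective
$$\min_{\eta\in\mathcal D}\max_{\lambda\in\Lambda}\sum_i\lambda_i\,\mathbb E_{\hat{\mathbb P}_i}[\varphi(\eta,\xi)], \tag{2}$$
followed by an arbitrary map $\eta\mapsto\theta$. Here $\mathcal D\subset\mathbb R^k$ is convex, and $\varphi$ is convex in $\eta\in\mathbb R^k$ and integrable under clean distributions.

To see that (2) is $k$-decomposable, let $\eta$ be a minimizer when all clients observe $\mathbb P$. The subdifferential of an expectation is the expectation of the subdifferentials [23]. Hence there is a selection $\psi(\xi)\in\partial_\eta\varphi(\eta,\xi)$ with $\langle\mathbb E_{\mathbb P}\psi,\eta'-\eta\rangle\ge0$ for all $\eta'\in\mathcal D$. By the subgradient inequality, $\eta$ remains optimal under every distribution with the same mean of $\psi$.

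Thus (1) is $d$-decomposable for every $h$, $c$, $\rho$ and $\beta$ satisfying these conditions. Definition 1 also covers the following rules.

- The set of stationary points of a differentiable, possibly nonconvex objective (2). Here $\psi$ is the gradient.
- A deterministic procedure that reads $k$ adaptively chosen averages in total. Here $\psi$ lists the functions averaged during the run on $\mathbb P$.
- A sequence of such stages, with the counts added. For example, centering $h$ at a coordinatewise median adds $d$ to $k$.

Let $\mathcal E_k$ be the minimax excess risk of $k$-decomposable rules for the worst loss satisfying Assumption 1. The rule may depend on $f$ and $\varepsilon$. It is judged by its worst solution on the worst admissible input. Our goal is to determine $\mathcal E_k$.

## 3 Limits of Decomposable Training

Let $\mathbb P_0$ be the clean distribution whose label is a fair coin independent of $x$. The next theorem shows that outliers can conceal a linear signal from any prescribed list of $k$ averages. Throughout, $c_0,c_1,C$ are positive absolute constants.

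**Theorem 1.** *Let $k\ge d$, let $\psi:\Xi\to\mathbb R^k$ be $\mathbb P_0$-integrable, and let $\theta_0\in\mathbb R^d$. There are a clean distribution $\mathbb P$ and a finitely supported distribution $\mathbb Q$ such that*
$$(1-\varepsilon)\,\mathbb E_{\mathbb P}\psi+\varepsilon\,\mathbb E_{\mathbb Q}\psi=\mathbb E_{\mathbb P_0}\psi . \tag{3}$$
*Under $\mathbb P$, the label is a fair coin independent of $\langle\theta_0,x\rangle$, while $\mu=\mathbb E_{\mathbb P}[yx]$ satisfies*
$$\|\mu\|\ge c_0\min\Big\{1,\ \frac{\varepsilon d}{\sqrt{k\ln^3k}}\Big\}. \tag{4}$$

Given a $k$-decomposable rule, take $\theta_0\in\mathrm{Sol}(\mathbb P_0)$ and the associated $\psi$. Let every client observe $(1-\varepsilon)\mathbb P+\varepsilon\mathbb Q$. By (3), $\theta_0$ is still a solution, although it misclassifies half of the clean data.

For the linear loss, the excess risk of $\theta_0$ equals $\|\mu\|$. For the logistic loss, it is at least $3\|\mu\|^2/8$, since $R(\theta_0)\ge\ln2$ and $R(\mu)\le\ln2-\|\mu\|^2/2+\|\mu\|^2/8$. In particular, DOR-FL can suffer constant excess risk once $\varepsilon\ge d^{-1/2}\ln^{3/2}d$. This is a bias at the population level, and it arises with identical clients and with outliers that are only added.

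The proof has three steps. If no signal can be concealed, then the span of $1$ and $\psi$ contains, for each direction, a nonnegative function that detects a signal in that direction. A counting argument shows that many of these functions lie below one common envelope, whose mean is about $k/d$. An analytic estimate then shows that such functions respond to a unit signal by at most about $\sqrt k/d$.

The same method applies to mean estimation. Let $\mathbb U$ be the uniform distribution on $\{-1,1\}^d$.

**Theorem 2.** *Let $k\ge d$ and $\psi:\mathbb R^d\to\mathbb R^k$. Suppose that*
$$\Delta:=c_1\sqrt\varepsilon\,\Big(\frac{d^2}{k\ln^3k}\Big)^{1/6}\ge4 .$$
*Then there are distributions $\mathbb P,\mathbb Q$ on $\{-1,1\}^d$ with $\mathrm{Cov}(\mathbb P)\preceq4I$ and $\|\mathbb E_{\mathbb P}x\|\ge\Delta/2$ such that $(1-\varepsilon)\mathbb E_{\mathbb P}\psi+\varepsilon\mathbb E_{\mathbb Q}\psi=\mathbb E_{\mathbb U}\psi$.*

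Consequently, for fixed $\varepsilon$ and $\alpha>0$, every convex M-estimator of the mean with at most $d^{2-\alpha}$ parameters has worst-case error growing as a power of $d$. The unrestricted optimum under bounded covariance is $\mathcal O(\sqrt\varepsilon)$ for small $\varepsilon$ [6]. We do not claim that the exponent $1/6$ is sharp.

Both theorems choose the outliers after the rule, including any random choices in it, has been fixed. They therefore do not conflict with low-memory filters whose random sketches are independent of the outliers [19]. For nonconvex objectives they produce a bad stationary point, which need not be a global minimizer.

## 4 Tractable Reformulation

To match Theorem 1, we make the score a decision variable and charge for its expectation under clean features. This requires only the following condition, in place of Gaussianity.

**Assumption 2.** For some $\tau\ge1$, every client $i$ and every unit vector $v$,
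$$\big|\mathbb E_{\mathbb P_i}\langle v,x\rangle^2-1\big|\le\varepsilon\tau^2,\qquad \mathbb E_{\mathbb P_i}\big(\langle v,x\rangle^2-\tau^2\big)_+\le\varepsilon\tau^2 .$$

Gaussian features satisfy this with $\tau^2=4\ln(1/\varepsilon)$, because $t_+\le(4/e)e^{t/4}$ and $\mathbb Ee^{\langle v,x\rangle^2/4}=\sqrt2$. Any features with $\mathbb E[xx^\top]\preceq I$ satisfy it with $\tau^2=1/\varepsilon$. In Proposition 1 below, the $\mathbb P_i$ may also be empirical distributions of uncorrupted datasets.

Partition the coordinates into $J$ blocks. Let $\mathcal M$ be the set of block-diagonal positive semidefinite matrices with trace at most $\sqrt J/\tau$. Put $b=3\tau\sqrt J$ and
$$H_i(\theta,M)=\mathbb E_{\hat{\mathbb P}_i}\big[(b+f(\theta,\xi)-x^\top Mx)_+\big]+(1+\varepsilon\tau^2)\operatorname{tr}M .$$
We solve
$$\min_{\theta\in\Theta,\ M\in\mathcal M}\ \max_{\lambda\in\Lambda}\ \sum_i\lambda_iH_i(\theta,M). \tag{5}$$

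This problem has the form (2), and all clients share the score $h(\xi)=x^\top Mx$. The positive part plays the role of the exponential in (1). It arises when observed mass may be discarded at price $b$, instead of being reweighted under a Kullback–Leibler penalty. The next result is a two-sided certificate for the clean risk.

**Proposition 1.** *Let Assumptions 1 and 2 hold. For each $\theta\in\Theta$ there is $M_\theta\in\mathcal M$ such that, for all $i$ and all $M\in\mathcal M$,*
$$H_i(\theta,M_\theta)-9\varepsilon\tau\sqrt J\ \le\ b+\mathbb E_{\mathbb P_i}f(\theta,\xi)\ \le\ H_i(\theta,M)+6\varepsilon\tau\sqrt J . \tag{6}$$
*Hence a solution of (5) with optimization error $e_0$ has excess risk at most $15\varepsilon\tau\sqrt J+e_0$. When $J=d$, the same holds with $M$ fixed at $I/(\tau\sqrt d)$.*

Choosing $J$ of order $d^2/k$ gives our main result.

**Theorem 3.** *For all $N\ge1$, $d\le k\le d^2$ and $0<\varepsilon\le1/2$,*
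$$c_0\min\Big\{1,\ \frac{\varepsilon d}{\sqrt{k\ln^3k}}\Big\}\ \le\ \mathcal E_k\ \le\ C\min\Big\{1,\ \frac{\varepsilon d\sqrt{\ln(1/\varepsilon)}}{\sqrt k}\Big\}.$$
*The upper bound is attained by a convex objective with at most $k$ parameters.*

At $k=d$, no fixed score improves on the isotropic quadratic score by more than logarithmic factors. At the other end, a full trained matrix gives excess risk $\mathcal O(\varepsilon\sqrt{\ln(1/\varepsilon)})$. For small $\varepsilon$, any decomposable rule with that guarantee needs $k\ln^3k=\Omega(d^2/\ln(1/\varepsilon))$.

Substituting $M_\theta$ for $M$ in (5), with $J=1$, gives an objective in $d$ variables whose global minimizers have the same dimension-free guarantee. That objective is nonconvex. Theorem 3 quantifies how many variables it takes to restore convexity.

## 5 Algorithm

### 5.1 Algorithm Design

We apply projected stochastic descent–ascent to (5). Compared with DOR-FL, the server also updates the score. Let $\mathrm{bd}(\cdot)$ denote the block-diagonal part of a matrix.

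**Algorithm 1: Federated learning with a trained outlier score**

1. Choose $(\theta_1,M_1,\lambda_1)\in\Theta\times\mathcal M\times\Lambda$ and a step size $\gamma$.
2. For $t=1,\dots,T$:
   - The server broadcasts $(\theta_t,M_t)$.
   - Client $i$ draws $\xi=(x,y)\sim\hat{\mathbb P}_i$ and computes $v_i=(b+f(\theta_t,\xi)-x^\top M_tx)_+$.
   - If $v_i>0$, it takes $g_i\in\partial_\theta f(\theta_t,\xi)$ and $A_i=\mathrm{bd}(xx^\top)$. Otherwise it sets both to zero. It returns $(v_i,g_i,A_i)$.
   - The server updates
$$\begin{aligned}\theta_{t+1}&=\mathrm{Proj}_\Theta\big(\theta_t-\gamma\textstyle\sum_i\lambda_{i,t}g_i\big),\\ M_{t+1}&=\mathrm{Proj}_{\mathcal M}\big(M_t+\gamma\textstyle\sum_i\lambda_{i,t}A_i-\gamma(1+\varepsilon\tau^2)I\big),\\ \lambda_{t+1}&=\mathrm{Proj}_\Lambda\big(\lambda_t+\gamma(v_1,\dots,v_N)\big).\end{aligned}$$
3. Output $\bar\theta=T^{-1}\sum_{t=1}^T\theta_t$.

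The score increases in directions where the retained samples have excess second moment.

### 5.2 Convergence Analysis

**Assumption 3.** On the supports of the $\hat{\mathbb P}_i$, both $x$ and the subgradients of $f$ on $\Theta$ have norm at most $D$.

**Theorem 4.** *Let Assumptions 1–3 hold. Put*
$$\Gamma=D+D^2+(1+\varepsilon\tau^2)\sqrt d+\sqrt N(b+1+D),\qquad \gamma=\frac{4\sqrt J}{\Gamma\sqrt T}.$$
*Then Algorithm 1 satisfies*
$$\mathbb E[R(\bar\theta)]-\min_\Theta R\le15\varepsilon\tau\sqrt J+C\,\Gamma\sqrt{J/T}.$$

The dependence on $T$ is the same as in [1]. Here the bound applies to the clean risk.

## 6 Conclusion

We showed that a convex per-sample objective with $k$ parameters multiplies the effect of outliers by $d/\sqrt k$, and that a trained quadratic score attains this trade-off up to logarithmic factors. A score fixed before training cannot give dimension-free resilience, whereas a trained score with order $d^2$ entries can.

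It remains open to remove the logarithmic gap in Theorem 3 and to find the sharp exponent in Theorem 2.

## Appendix

### A.1 Auxiliary Lemmas

The first lemma states that outliers can either conceal a distribution or are prevented from doing so by a nonnegative test function.

**Lemma 1.** *Let $\mathbb P_*$ be a distribution and $\psi$ a $\mathbb P_*$-integrable map into $\mathbb R^k$. Let $\mathcal C$ be a nonempty convex set of distributions with bounded densities with respect to $\mathbb P_*$. At least one of the following holds.*

1. *There are $\mathbb P\in\mathcal C$ and a finitely supported $\mathbb Q$ with $(1-\varepsilon)\mathbb E_{\mathbb P}\psi+\varepsilon\mathbb E_{\mathbb Q}\psi=\mathbb E_{\mathbb P_*}\psi$.*
2. *There is $g\in\mathrm{span}(1,\psi_1,\dots,\psi_k)$ with $g\ge0$ almost surely under $\mathbb P_*$, $\mathbb E_{\mathbb P_*}g=1$, and $\mathbb E_{\mathbb P}g\ge1+\varepsilon$ for all $\mathbb P\in\mathcal C$.*

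*Proof.* Center $\psi$ so that $\mathbb E_{\mathbb P_*}\psi=0$. Let $E$ be the smallest linear subspace containing $\psi$ almost surely, and let $\Xi_0=\psi^{-1}(E)$. The set
$$\{(1-\varepsilon)\mathbb E_{\mathbb P}\psi+\varepsilon v:\ \mathbb P\in\mathcal C,\ v\in\mathrm{conv}\,\psi(\Xi_0)\}$$
is a nonempty convex subset of $E$. If it contains $0$, the first alternative holds.

Otherwise, finite-dimensional separation gives a nonzero $a\in E$ whose inner product with every point of this set is nonnegative. The function $F=\langle a,\psi\rangle$ has mean zero. By minimality of $E$, it is not almost surely zero. Hence $\iota=\inf_{\Xi_0}F<0$.

Separation gives $(1-\varepsilon)\mathbb E_{\mathbb P}F+\varepsilon\iota\ge0$ for all $\mathbb P\in\mathcal C$. In particular, $\iota$ is finite, and $g=1+F/|\iota|$ satisfies the second alternative. ∎

Let $\Omega=\{-1,1\}^n$. Unmarked expectations and probabilities on $\Omega$ and its powers refer to the uniform distribution. A *density* is a nonnegative function on $\Omega$ with mean one.

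**Lemma 2.** *Let $k\ge\max\{n,3\}$ and $0<\nu\le1$. Let $(g_u)_{u\in\Omega}$ be densities in a linear space $V$ of dimension at most $k$. There is a function $G\ge0$ with*
$$\mathbb EG\le\frac{9k\ln k}{\nu^2n},$$
*and a set $W\subset\Omega$ with $\Pr(W)\ge1/2$, such that each $w\in W$ is within Hamming distance $\nu n$ of a point $u(w)$ satisfying $g_{u(w)}\le G$.*

*Proof.* Equip $V$ with the norm $\mathbb E|g|$. By Auerbach's lemma, $V$ has a basis $(e_j)$ of unit vectors whose coordinate functionals have norm one. Thus every density in $V$ has coordinates in $[-1,1]$. Divide this coordinate cube into at most $k^k$ cells of side $2/k$.

Put $m=\lceil2k\ln k/(\nu^2n)\rceil\le3k\ln k/(\nu^2n)$. Draw independent uniform points $u_1,\dots,u_m\in\Omega$, and let $\bar g=m^{-1}\sum_ig_{u_i}$. Some cell contains $\bar g$ with probability at least $k^{-k}$. Fix a density $g_*$ in that cell and define
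$$G=m\Big(g_*+\frac2k\sum_j|e_j|\Big).$$
Then $G\ge0$ and $\mathbb EG\le3m$.

Whenever $\bar g$ lies in the chosen cell, nonnegativity gives $g_{u_i}\le m\bar g\le G$ for every $i$. Therefore $A=\{u:g_u\le G\}$ satisfies $\Pr(A)^m\ge k^{-k}$, and so $\Pr(A)\ge e^{-\nu^2n/2}$.

Let $d_A$ be the Hamming distance to $A$. The bounded differences inequality gives $\Pr(A)\le\exp(-2(\mathbb Ed_A)^2/n)$. Hence $\mathbb Ed_A\le\nu n/2$. By Markov's inequality, $W=\{d_A\le\nu n\}$ has probability at least $1/2$. ∎

**Lemma 3.** *Let $k\ge3$ and $B\ge1$. Let $K:\Omega^2\to[0,B]$ have matrix rank at most $k$ and satisfy $\mathbb EK\le1$. For $z\in\mathbb C$, define*
$$p(z)=\mathbb E_{w,s}\Big[K(w,s)\prod_{j=1}^n(1+zw_js_j)\Big],\qquad \chi(z)=2|z|\sqrt B\,\ln k .$$
*If $\chi(z)\le1/2$, then $|p(z)-p(0)|\le6\chi(z)$.*

*Proof.* For $z\in[-1,1]$, the product is a probability density on $\Omega^2$. Hence $0\le p(z)\le B$ on this interval. Also $p(0)\le1$.

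Let $\hat K(I,I')=\mathbb E[K(w,s)\prod_{j\in I}w_j\prod_{j\in I'}s_j]$. The matrix $\hat K$ has rank at most $k$. By Parseval's identity, its Frobenius norm is at most $B$, so its nuclear norm is at most $\sqrt kB$. Since $p(z)=\sum_Iz^{|I|}\hat K(I,I)$, we obtain
$$|p(z)|\le\sum_I|\hat K(I,I)|\le\sqrt k\,B\qquad(|z|\le1).$$

The function $\tanh$ maps the strip $|\operatorname{Im}\zeta|\le\pi/4$ into the closed unit disc, and the real line into $[-1,1]$. Hadamard's three-lines theorem, applied to each half of the strip, gives
$$|p(\tanh\zeta)|\le B\,k^{2|\operatorname{Im}\zeta|/\pi}.$$
Put $r=1/(2\ln k)\le1/2$. For $|z|\le r$ we have $|\operatorname{artanh}z|\le4r/3$, and therefore $|p(z)|\le e^{4/(3\pi)}B\le2B$.

By Cauchy's estimates, the $j$th Taylor coefficient of $p$ has modulus at most $2Br^{-j}$. If $\chi(z)\le1/2$, then $|z|\le r/2$, so
$$|p(z)-p(0)-p'(0)z|\le4B|z|^2/r^2=4\chi(z)^2 . \tag{7}$$

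Apply (7) at the two real points $z=\pm r/(2\sqrt B)$, where $\chi(z)=1/2$. Since $p(z)\ge0$ and $p(0)\le1$, we get $|p'(0)|\le4\sqrt B/r$. Substituting this into (7) gives $|p(z)-p(0)|\le4\chi(z)+4\chi(z)^2\le6\chi(z)$. ∎

### A.2 Proof of Theorem 1

Rotate the coordinates so that $\theta_0$ is a multiple of the last basis vector. Set
$$n=d-1,\qquad \bar k=k+1,\qquad \delta=n^{-1/2},$$
$$B=\frac{180000\,\bar k\ln\bar k}{n},\qquad \chi=2\tan(\delta)\sqrt B\,\ln\bar k,\qquad a=\min\Big\{1,\frac{\varepsilon}{13\chi}\Big\}.$$
Since $\tan\delta\le2\delta$, we have $\chi\le C\sqrt{k\ln^3k}/d$.

For $u\in\Omega$, let $\ell_u(s)=\delta\langle u,s\rangle$, so that $\mathbb E\ell_u^2=1$. Independence of the coordinates gives, whenever $\langle u,w\rangle\ge0$,
$$\mathbb E[\ell_u\sin\ell_w]=\frac{\langle u,w\rangle}{n}\cdot\frac{\tan\delta}{\delta}\cos^n\delta\ \ge\ \frac{\langle u,w\rangle}{2n}. \tag{8}$$
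Here we used $\cos^n\delta\ge(1-1/(2n))^n\ge1/2$.

*Step 1: the clean distributions.* Let $\sigma(x)\in\Omega$ list the signs of the first $n$ coordinates of $x$. For an odd function $q:\Omega\to[-1,1]$, define $\mathbb P_q$ by
$$\frac{d\mathbb P_q}{d\mathbb P_0}=1+a\,y\,q(\sigma(x))=1+a\,q(y\sigma(x)).$$
This distribution is clean, and its label is a fair coin independent of $x_d$. For $j\le n$,
$$\mathbb E_{\mathbb P_q}[yx_j]=a\sqrt{2/\pi}\ \mathbb E[q(s)s_j].$$

Let $\mathcal Q_u$ consist of those $q$ with $\mathbb E[q\ell_u]\ge1/4$. This set is convex, and by (8) it contains $\sin\ell_u$. Every $q\in\mathcal Q_u$ satisfies $\|\mathbb E_{\mathbb P_q}[yx]\|\ge a/6$, which implies (4). It therefore suffices to obtain (3) for some $u$ and some $q\in\mathcal Q_u$. Suppose that this is impossible.

*Step 2: nonnegative tests.* Apply Lemma 1 to $\{\mathbb P_q:q\in\mathcal Q_u\}$ with $\mathbb P_*=\mathbb P_0$. Let $g_u(s)$ be the conditional expectation under $\mathbb P_0$ of the resulting function, given $y\sigma(x)=s$. Under $\mathbb P_0$, the vector $y\sigma(x)$ is uniform on $\Omega$. Thus the $g_u$ are densities in a common space of dimension at most $\bar k$, and
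$$\mathbb E[qg_u]\ge\varepsilon/a\ge13\chi\qquad\text{for all }q\in\mathcal Q_u. \tag{9}$$
The left side is at most one, so $\chi\le1/13$.

*Step 3: a bounded kernel.* Apply Lemma 2 with $\bar k$ and $\nu=1/10$. It gives $G$, $W$ and $u(w)$, with $\mathbb EG\le B/200$ and $\langle u(w),w\rangle\ge0.8n$ for $w\in W$. The symmetric set
$$S=\{s:\ G(s)\le B,\ G(-s)\le B\}$$
has $\Pr(S^c)\le1/100$ by Markov's inequality.

For $w\in W$, the function $q_w=\mathbf 1_S\sin\ell_w$ is odd and bounded by one. By (8) and the Cauchy–Schwarz inequality,
$$\mathbb E[q_w\ell_{u(w)}]\ge0.4-\sqrt{\Pr(S^c)}\ge0.3 .$$
Hence $q_w\in\mathcal Q_{u(w)}$.

Define $K(w,s)=\mathbf 1_S(s)g_{u(w)}(s)$ for $w\in W$, and $K(w,s)=0$ otherwise. Then $0\le K\le B$, $\mathbb EK\le1$, and $K$ has rank at most $\bar k$. By (9) and $\Pr(W)\ge1/2$,
$$\mathbb E_{w,s}[K(w,s)\sin\ell_w(s)]\ge13\chi/2 . \tag{10}$$

*Step 4: contradiction.* At the imaginary point $z=\mathrm i\tan\delta$,
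$$\prod_j(1+zw_js_j)=\frac{e^{\mathrm i\ell_w(s)}}{\cos^n\delta}.$$
By (10), the polynomial of Lemma 3 satisfies $\operatorname{Im}p(z)\ge13\chi/2$. On the other hand, $p(0)$ is real and $\chi(z)=\chi\le1/2$. Lemma 3 therefore gives $\operatorname{Im}p(z)\le6\chi$, a contradiction. ∎

### A.3 Proof of Theorem 2

Put $n=d$, $\bar k=k+1$ and $z=\Delta/\sqrt d$. For small $c_1$ we have $z\le1$. For $u\in\Omega$, let $\mathcal C_u$ be the convex set of distributions on $\Omega$ with
$$\mathbb E_{\mathbb P}[(s-zu)(s-zu)^\top]\preceq4I .$$
Each member has covariance at most $4I$ and mean of norm at least $\Delta-2\ge\Delta/2$. Let $\mathbb U_w$ be the product distribution with density $\prod_j(1+zw_js_j)$. It has mean $zw$ and covariance at most $I$, so $\mathbb U_u\in\mathcal C_u$.

Suppose that the theorem fails. Lemma 1 gives densities $g_u$, in a common space of dimension at most $\bar k$, with $\mathbb E_{\mathbb P}g_u\ge1+\varepsilon$ on $\mathcal C_u$. Apply Lemma 2 with $\nu=1/(4\Delta^2)$, and put
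$$B=\frac{2304\,\Delta^4\,\bar k\ln\bar k}{\varepsilon d},\qquad S=\{G\le B\}.$$
Markov's inequality gives $\mathbb U(S^c)\le\varepsilon/16$.

For $w\in W$, we have $\|zw-zu(w)\|^2\le4\nu dz^2=1$. Hence the second moment of $\mathbb U_w$ about $zu(w)$ is at most $2I$. If $\mathbb U_w(S)\ge1/2$, it follows that $\mathbb U_w(\cdot\mid S)\in\mathcal C_{u(w)}$, and so
$$\mathbb E_{\mathbb U_w}[\mathbf 1_Sg_{u(w)}]\ge1+\varepsilon-4\,\mathbb U_w(S^c).$$
If $\mathbb U_w(S)<1/2$, this inequality also holds, because its right side is negative.

Define $K(w,s)=\mathbf 1_S(s)g_{u(w)}(s)$ for $w\in W$, and $K(w,s)=0$ otherwise. We have $\mathbb E[\mathbf 1_Sg_{u(w)}]\le1$, and the average of $\mathbb U_w$ over $w\in\Omega$ is $\mathbb U$. Therefore
$$p(z)-p(0)\ge\varepsilon/2-4\,\mathbb U(S^c)\ge\varepsilon/4 .$$
However, for sufficiently small $c_1$,
$$\chi(z)=\frac{96\,\Delta^3\sqrt{\bar k\ln^3\bar k}}{\sqrt\varepsilon\,d}\le Cc_1^3\,\varepsilon<\frac{\varepsilon}{24}.$$
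This contradicts Lemma 3. ∎

### A.4 Proof of Proposition 1

Fix $\theta\in\Theta$ and a client $i$. Since $(|t|-\tau)_+\le(t^2-\tau^2)_+/\tau$, Assumption 2 gives
$$\mathbb E_{\mathbb P_i}(|\langle\theta,x\rangle|-\tau)_+\le\varepsilon\tau . \tag{11}$$

*Right inequality in (6).* Let $\mathbb P'=\min(\mathbb P_i,\hat{\mathbb P}_i)$, a measure of mass at least $1-\varepsilon$. For $M\succeq0$, Assumption 2 gives $\int x^\top Mx\,d\mathbb P'\le(1+\varepsilon\tau^2)\operatorname{tr}M$. Using Assumption 1 and (11),
$$H_i(\theta,M)\ge\int(b+f)\,d\mathbb P'\ge b+\mathbb E_{\mathbb P_i}f-\varepsilon(b+1+2\tau).$$
Finally, $b+1+2\tau\le6\tau\sqrt J$.

*Left inequality in (6).* For each block $j$, choose a unit vector $v_j$ supported on that block and parallel to the corresponding part of $\theta$. If that part is zero, choose any unit vector in the block. Define
$$\kappa=\frac{\sqrt J}{\tau},\qquad M_\theta=\frac\kappa J\sum_jv_jv_j^\top,\qquad Z=\Big(\frac1J\sum_j\langle v_j,x\rangle^2\Big)^{1/2}.$$
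Then $M_\theta\in\mathcal M$, $\operatorname{tr}M_\theta=\kappa$ and $x^\top M_\theta x=\kappa Z^2$. The Cauchy–Schwarz inequality gives $|\langle\theta,x\rangle|\le\sqrt JZ$. Hence $\phi=(b+f-\kappa Z^2)_+$ satisfies
$$0\le\phi\le b+1+\frac{J}{4\kappa}\le5\tau\sqrt J ,$$
and therefore $\mathbb E_{\hat{\mathbb P}_i}\phi\le\mathbb E_{\mathbb P_i}\phi+5\varepsilon\tau\sqrt J$.

Since $b\ge1+\tau+\kappa\tau^2$,
$$\begin{aligned}\phi&=b+f-\kappa Z^2+(\kappa Z^2-f-b)_+\\&\le b+f-\kappa Z^2+\kappa(Z^2-\tau^2)_++(|\langle\theta,x\rangle|-\tau)_+ .\end{aligned}$$
Assumption 2 and convexity give $\mathbb E_{\mathbb P_i}Z^2\ge1-\varepsilon\tau^2$ and $\mathbb E_{\mathbb P_i}(Z^2-\tau^2)_+\le\varepsilon\tau^2$. Combining these bounds with (11),
$$H_i(\theta,M_\theta)\le b+\mathbb E_{\mathbb P_i}f+3\kappa\varepsilon\tau^2+\varepsilon\tau+5\varepsilon\tau\sqrt J\le b+\mathbb E_{\mathbb P_i}f+9\varepsilon\tau\sqrt J .$$

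*Excess risk.* Let $(\hat\theta,\hat M)$ solve (5) with error $e_0$, and let $\theta^*$ minimize $R$. The matrix $M_{\theta^*}$ does not depend on $i$, so
$$b+R(\hat\theta)\le\max_iH_i(\theta^*,M_{\theta^*})+e_0+6\varepsilon\tau\sqrt J\le b+R(\theta^*)+e_0+15\varepsilon\tau\sqrt J .$$
When $J=d$, we have $M_\theta=I/(\tau\sqrt d)$ for every $\theta$, which proves the last claim. ∎

### A.5 Proof of Theorem 3

For the lower bound, take $f(\theta,\xi)=-y\langle\theta,x\rangle$. Choose $\theta_0\in\mathrm{Sol}(\mathbb P_0)$, take $\psi$ from Definition 1, and apply Theorem 1. Set $\mathbb P_i=\mathbb P$ and $\hat{\mathbb P}_i=(1-\varepsilon)\mathbb P+\varepsilon\mathbb Q$ for all $i$. Then $\theta_0$ is a solution, $R(\theta_0)=0$, and $\min_\Theta R=-\|\mu\|$. The bound follows from (4).

For the upper bound, use Proposition 1 with $\tau^2=4\ln(1/\varepsilon)$. A minimizer of (5) exists because its objective is lower semicontinuous on a compact set and finite at $\theta=0$.

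If $k<2d$, take $J=d$ and fix $M$, so that there are $d$ parameters. Otherwise, use blocks of size at most $d_0=\lfloor k/(2d)\rfloor\ge k/(4d)$, so that there are at most $d+dd_0\le k$ parameters. In both cases $J\le8d^2/k$, and the excess risk is at most $C\varepsilon d\sqrt{\ln(1/\varepsilon)/k}$. By Assumption 1, it is also at most $4$. ∎

### A.6 Proof of Theorem 4

We use the following result of [24, Section 3]. Consider a convex–concave problem on a compact convex domain of diameter at most $D_0$, with unbiased subgradient estimates of norm at most $\Gamma$. After $T$ projected descent–ascent steps of size $D_0/(\Gamma\sqrt T)$, the averaged iterates have expected duality gap at most $CD_0\Gamma/\sqrt T$.

Write the objective of (5) with the trace term outside the sum over clients. Algorithm 1 is then exactly this iteration. The domain has diameter at most $\sqrt{6+4J}\le4\sqrt J$. By Assumptions 1 and 3, the estimates for $\theta$, $M$ and $\lambda$ have Euclidean or Frobenius norms at most
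$$D,\qquad D^2+(1+\varepsilon\tau^2)\sqrt d,\qquad \sqrt N(b+1+D),$$
respectively. The optimization error is at most the duality gap, so Proposition 1 completes the proof. ∎

## References

[1] Z. Wang, X. Yi, X. Konti, M. M. Zavlanos, and K. H. Johansson. Distributionally robust federated learning with outlier resilience. arXiv:2509.24462, 2025.

[2] M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. In *ICML*, 2019.

[3] A. Sinha, H. Namkoong, and J. Duchi. Certifying some distributional robustness with principled adversarial training. In *ICLR*, 2018.

[4] Z. Wang, Y. Shen, M. M. Zavlanos, and K. H. Johansson. Outlier-robust distributionally robust optimization via unbalanced optimal transport. In *NeurIPS*, 2024.

[5] S. Nietert, Z. Goldfeld, and S. Shafiee. Outlier-robust Wasserstein DRO. In *NeurIPS*, 2023.

[6] I. Diakonikolas and D. M. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.

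[7] A. R. Klivans, P. M. Long, and R. A. Servedio. Learning halfspaces with malicious noise. *Journal of Machine Learning Research*, 10, 2009.

[8] I. Diakonikolas, D. M. Kane, and A. Stewart. Learning geometric concepts with nasty noise. In *STOC*, 2018.

[9] P. M. Long and R. A. Servedio. Learning large-margin halfspaces with more malicious noise. In *NeurIPS*, 2011.

[10] K. A. Lai, A. B. Rao, and S. Vempala. Agnostic estimation of mean and covariance. In *FOCS*, 2016.

[11] A. Prasad, S. Balakrishnan, and P. Ravikumar. A unified approach to robust mean estimation. arXiv:1907.00927, 2019.

[12] F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw, and W. A. Stahel. *Robust Statistics: The Approach Based on Influence Functions*. Wiley, 1986.

[13] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

[14] J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. In *NeurIPS*, 2021.

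[15] G. Pisier. Sur les espaces de Banach K-convexes. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1979–1980.

[16] P. Awasthi, M.-F. Balcan, and P. M. Long. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 63, 2017.

[17] Y. Cheng, I. Diakonikolas, and R. Ge. High-dimensional robust mean estimation in nearly-linear time. In *SODA*, 2019.

[18] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

[19] I. Diakonikolas, D. M. Kane, A. Pensia, and T. Pittas. Streaming algorithms for high-dimensional robust statistics. In *ICML*, 2022.

[20] C. Gao, A. Lowy, X. Zhou, and S. J. Wright. Optimal rates for robust stochastic convex optimization. In *FORC*, 2025.

[21] S. Li, I. Diakonikolas, and J. Diakonikolas. Distributionally robust optimization with adversarial data contamination. arXiv:2507.10718, 2025.

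[22] C. Dellaporta, A. Barp, and F.-X. Briol. MMD-DRO bridges distributional and contamination robustness. arXiv:2612.06064, 2026.

[23] D. P. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. *Journal of Optimization Theory and Applications*, 12, 1973.

[24] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.
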